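# Who Has to Move? Geodesics and Cantor Cascades in Total Variation Flows for a Linear Harvesting Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalise, Oliviero and Ruiz-Balet proposed two total variation schemes for ergodic harvesting games, one driven by the income gap and the other by the highest income. We ask how many players each of them relocates. For the linear model with a uniformly positive potential, in any dimension and for any bounded initial density, we prove that the best response flow is unique and is a total variation geodesic ending at the equilibrium. The income-gap scheme stays on this geodesic for every time step, so it moves the least possible mass. The highest-income flow can do the opposite. On a homogeneous circle, from any bounded density that exceeds the equilibrium wherever it is positive, it relocates the entire population and does not reach the equilibrium in finite time. From the uniform density on an arc, it generates a Cantor set of explicit dimension $D$, and its distance from equilibrium has exact order $t^{-(1-D)/(1+D)}$.

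## 1 Introduction

Mean field games (MFGs) [LL07, HMC06] describe Nash equilibria among infinitely many negligible players. On the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, the stationary regime of a first-order game with income $\theta[m]$ is modelled by the ergodic system

$$
\lambda-\tfrac12|\nabla\phi|^2=\theta[m],\qquad \operatorname{div}(m\nabla\phi)=0,\qquad m\in\mathscr P(\mathbb T). \tag{1.1}
$$

In [KOR24], solutions of (1.1) are computed by repeatedly taking a group of players and placing it where the income is largest. This article studies the paths that such procedures follow.

### 1.1 The linear harvesting game

We work with the linear model of [KOR24], in which $\theta[m]$ solves

$$
L\theta:=-\Delta\theta+P\theta=f-m\quad\text{in }\mathbb T,\qquad P,f\in L^\infty(\mathbb T),\quad \operatorname{ess\,inf}P>0. \tag{1.2}
$$

The highest income, the lowest income among the players and the income gap are

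$$
b(m)=\max_{\mathbb T}\theta[m],\qquad a(m)=\inf_{\operatorname{supp}m}\theta[m],\qquad R(m)=b(m)-a(m).
$$

A measure is a Nash equilibrium if $R(m)=0$. See [Car13, KMR24] for the weak-KAM link with (1.1). The equilibrium $m^*$ is unique and minimises

$$
\mathcal E(m)=\frac12\int|\nabla\theta[m]|^2+P\,\theta[m]^2 .
$$

This is a version of the classical equilibrium problem with an external field [ST97], and we recall the proof in Lemma 3.6.

### 1.2 The relocation problem

To pass from $m$ to $m'$, one must move at least the mass

$$
\mathsf d(m,m')=\tfrac12|m-m'|_{\mathsf{TV}}.
$$

We call the $\mathsf d$-length of a sequence or curve its *relocated mass*. A path from $m_0$ to $m^*$ relocates at least the surplus $\mathsf d(m_0,m^*)=\int(m_0-m^*)_+$.

A planner who knows $m^*$ can attain this bound. The schemes of [KOR24] do not know $m^*$, so they might empty a location that later has to be refilled. *How much mass do they relocate?*

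In [KOR24, Section 3.2], a one-dimensional example with monotone resources and separated supports is solved explicitly. There the highest-income flow is a geodesic and stops in finite time. We show that the geodesic property is a general law for best response in the model (1.2). For the highest-income flow, both properties can fail, even with constant coefficients.

### 1.3 Notation

We write $\mathscr P$ for the probability measures on $\mathbb T$, and $\mathscr P_\infty$ for those with a bounded density. If $m\in\mathscr P_\infty$, then $\theta[m]\in W^{2,p}$ for all $p<\infty$. Hence, for every constant $c$,

$$
m=f-cP\quad\text{a.e. on }\{\theta[m]=c\}. \tag{1.3}
$$

For general $m\in\mathscr P$, we define $\theta[m]$ pointwise through the Green function. It is upper semicontinuous and is everywhere the limit of its averages on small balls. If $R(m)<\infty$, the potential of $m$ is bounded on its support, so $m$ has finite energy. In that case $\theta[m]\in H^1$, and (1.2) may be tested with quasi-continuous $H^1$ functions.

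When two measures $m,m'$ are compared, we use the abbreviations $\theta,a,b$ and $\theta',a',b'$. The difference $z=\theta'-\theta$ satisfies

$$
Lz=m-m',\qquad \int Pz=0. \tag{1.4}
$$

### 1.4 Structure of the article

Section 2 defines the flows and discusses earlier work. Section 3 contains the main results, the construction behind the Cantor cascade, and the proofs. Section 4 lists some open questions.

## 2 Relocation flows

### 2.1 Best response

In the best response algorithm of [KOR24], the poorest players move to the richest locations. We consider its fully implicit and continuous versions.

**Definition 2.1.** Let $\mu,m\in\mathscr P_\infty$. We call $m$ a *best response step from $\mu$*, of size $\mathsf d(m,\mu)$, if

$$
\theta[m]=b(m)\ \text{ a.e. on }\{m>\mu\},\qquad \theta[m]\le a(m)\ \text{ a.e. on }\{m<\mu\}.
$$

**Definition 2.2.** A *best response flow* is a curve $(m_s)_{0\le s\le\bar s}$ of uniformly bounded probability densities such that $R(m_s)>0$ for $s<\bar s$ and

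$$
m_s=m_0+\int_0^s(\alpha_\sigma-\beta_\sigma)\,d\sigma .
$$

Here $\alpha_\sigma,\beta_\sigma\in\mathscr P$ are weakly measurable in $\sigma$. For a.e. $\sigma$, they are supported in $\operatorname{argmax}\theta[m_\sigma]$ and in $\operatorname{argmin}_{\operatorname{supp}m_\sigma}\theta[m_\sigma]$, respectively.

### 2.2 Minimising movements

Starting from $m^0=m_0$, the income-gap scheme and the highest-income scheme are

$$
m^{k+1}\in\operatorname*{argmin}_{m\in\mathscr P}\Big\{R(m)+\frac1{2\varepsilon}|m-m^k|_{\mathsf{TV}}^2\Big\}, \tag{2.1}
$$

$$
m^{k+1}\in\operatorname*{argmin}_{m\in\mathscr P}\Big\{b(m)+\frac1{2\varepsilon}|m-m^k|_{\mathsf{TV}}^2\Big\}. \tag{2.2}
$$

In [KOR24] the highest income is written as $\|\theta[m]\|_\infty$. We compare the two conventions in Section 3.4.

A *highest-income flow* is a curve $(m_t)_{t\ge0}$ such that, along some sequence $\varepsilon\to0$, the iterates of (2.2) satisfy $m^{\lfloor t/\varepsilon\rfloor}\rightharpoonup m_t$ for all $t$. In dimension one the steps are $O(\varepsilon)$, so every sequence $\varepsilon\to0$ has a subsequence producing such a curve [KOR24, Theorem 3.1].

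### 2.3 Comparison with earlier work

The closest work is [KOR24], whose analysis is one-dimensional. For (2.1), it obtains subsequential limits and the step bound $O(\sqrt\varepsilon)$. It leaves uniqueness of trajectories open (Remark 3.12 there), and expects the step bound to improve to $O(\varepsilon)$ (Remark 3.9 there). For the model (1.2) with bounded data, Theorem 3.2 proves uniqueness of the limit of (2.1) and shows that the improved bound is false. We borrow from [KOR24, Theorem 3.6] the idea of reducing a scheme to a scalar one through a sharp comparison on $\mathsf{TV}$ balls.

Uniqueness and stability of equilibria in logistic harvesting games are studied in [KMR24, LMN26], and learning in potential MFGs in [CH17, BLRW26]. Our concern is instead the length and shape of the path. Chambolle and Novaga [CN24] treat $L^1$-gradient flows of first-order convex functionals. They obtain uniqueness for monotone evolutions and for the Dirichlet energy. The functional $R$ is nonlocal, non-convex and discontinuous, so it lies outside their framework.

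The mechanism behind the geodesic property has several precedents.

- In [BCNO11], a comparison between nested double obstacle problems makes the implicit scheme exact for the $L^2$-flow of $\int|\operatorname{div}u|$. Lemma 3.7 is a comparison of this kind, with two unknown levels and the constraint $m\ge0$.
- In finite dimensions, steepest descent in $\ell^1$ follows the lasso path when that path is monotone [HTTW07]. Diagonal dominance of the inverse Gram matrix ensures monotonicity [DSB+11]. Best response itself is a continuous form of the pairwise Frank–Wolfe method [LJ15].
- Lemma 3.8 is in the spirit of the simultaneous minimality properties of the taut string [DK01].

Lemma 3.9 uses the energy-dissipation method of [AGS05]. We know of no precedent for Theorems 3.3 and 3.4.

## 3 Theoretical framework

### 3.1 Main results

The first two theorems hold for (1.2) in every dimension. Fix $m_0\in\mathscr P_\infty$ and set $S=\mathsf d(m_0,m^*)$.

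**Theorem 3.1 (Best response moves only the surplus).** For each $s\in[0,S]$ there is exactly one best response step $\gamma(s)$ of size $s$ from $m_0$. Moreover:

1. We have $\gamma(S)=m^*$ and $\mathsf d(\gamma(s),\gamma(\sigma))=|s-\sigma|$. Along $\gamma$, mass leaves only $\{m_0>m^*\}$ and enters only $\{m_0<m^*\}$, so nobody moves twice.
2. Successive steps of sizes $\delta_1,\dots,\delta_k$, with sum at most $S$, end at $\gamma(\delta_1+\dots+\delta_k)$.
3. The curve $\gamma$ is a best response flow, and every best response flow from $m_0$ is a restriction of it.

**Theorem 3.2 (The income-gap scheme follows the same path).** Set $r(s)=R(\gamma(s))$.

1. For every $\varepsilon>0$, the scheme (2.1) is solvable. Every solution has the form $m^k=\gamma(s_k)$ with $s_k\uparrow S$, and therefore relocates exactly the mass $S$.
2. The function $r$ is strictly decreasing, and
$$T(s)=4\int_0^s\frac{d\sigma}{|r'(\sigma)|}$$
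is finite for $s<S$. As $\varepsilon\to0$, we have $m^{\lfloor t/\varepsilon\rfloor}\to\gamma(T^{-1}(t))$ in $\mathsf{TV}$, uniformly in $t\ge0$. Here $T^{-1}(t)=S$ for $t\ge T(S)$.
3. If $\operatorname{supp}m_0$ does not meet $\operatorname{argmax}\theta[m^*]$, there is $c>0$ such that $\max_k|m^{k+1}-m^k|_{\mathsf{TV}}\ge c\sqrt\varepsilon$ for all small $\varepsilon$.

The next two theorems concern the homogeneous circle,

$$
d=1,\qquad P\equiv1,\qquad f\equiv2, \tag{H}
$$

where $m^*\equiv1$.

**Theorem 3.3 (The highest-income flow moves everybody).** Assume (H), and let $m_0\in\mathscr P_\infty$ satisfy $m_0>1$ a.e. on $\{m_0>0\}$. Every highest-income flow from $m_0$ relocates total mass exactly $1$. The mass relocated by time $t$ is at most $t/(4+t)$, and $m_t\ne m^*$ for all $t$.

**Theorem 3.4 (Cantor cascade).** Assume (H), and let $m_0=M\mathbf 1_I$, where $M>1$ and $I$ is an arc of length $1/M$. Then the highest-income flow is unique. The points that never belong to $\operatorname{argmax}\theta[m_t]$ form a Cantor set of Hausdorff dimension

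$$
D=\frac{\log2}{\log(M+1)},
$$

and, with constants depending only on $M$,

$$
|m_t-m^*|_{\mathsf{TV}}\asymp(1+t)^{-\frac{1-D}{1+D}}.
$$

For this initial density, best response moves the mass $1-1/M$, while the highest-income flow moves the mass $1$. As $M\downarrow1$, the initial density tends to $m^*$ in $\mathsf{TV}$, the ratio of the two masses diverges, and the decay exponent tends to zero. Thus no positive decay exponent is valid for all bounded data in a $\mathsf{TV}$ neighbourhood of the equilibrium.

### 3.2 An illustrative example

We first describe the states visited in Theorem 3.4. Under (H),

$$
\theta[m]=2-G*m,\qquad G(x)=\frac{\cosh(|x|-1/2)}{2\sinh(1/2)}\in(0.95,\,1.09)\quad\text{for }|x|\le\tfrac12 .
$$

Set

$$
q=\min G*m\in(0.95,1],\qquad u=G*m-q=b(m)-\theta[m],\qquad A=\{u=0\}.
$$

We call $A$ the *plateau*, and the components of its complement the *valleys*. The state equation becomes

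$$
u''=u+q-m. \tag{3.1}
$$

If $m$ is bounded, then $m=q$ a.e. on $A$, and $u=u'=0$ on $A$. Let $J$ be an arc with endpoints in $A$, midpoint $y$ and half-length $\ell$. Testing (3.1) with exponentials gives

$$
\int_J m\,e^{\pm(x-y)}\,dx=2q\sinh\ell . \tag{3.2}
$$

In particular, every valley carries mass.

A *state of generation $n$* is a probability density for which $u$ vanishes outside $2^n$ disjoint arcs $(c_j-\ell,c_j+\ell)$, and on these arcs

$$
m=M\,\mathbf 1_{\{H\le|x-c_j|\le B\}},\qquad 0\le H<B<\ell .
$$

Each arc thus contains a block of players with a central hole. By (3.2) and conservation of mass,

$$
q\sinh\ell=M(\sinh B-\sinh H),\qquad q(1-2^{n+1}\ell)=1-2^{n+1}M(B-H). \tag{3.3}
$$

The density $M\mathbf 1_I$ is a state of generation $0$, with $H=0$, $B=1/(2M)$ and $\ell=1/2$.

**Proposition 3.5.** Fix a state of generation $n$ with $H=0$ and parameters $B_n,\ell_n,q_n$. Consider the states with the same centres and with $B=B_n$.

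1. Equations (3.3) determine $\ell$ and $q$ as continuous functions of $H$, with $\ell$ decreasing. There is a unique $H_n\in(0,B_n)$ at which $\ell=B_n+H_n$, and every such state has $H\le H_n$.
2. If $H<H_n$, the $2^n$ arcs are the valleys. If $H=H_n$, the state is also a state of generation $n+1$ without holes, with
$$B_{n+1}=\tfrac12(B_n-H_n),\qquad \ell_{n+1}=\tfrac12(B_n+H_n).$$
3. For successive generations obtained in this way from $M\mathbf 1_I$, we have $B_n\asymp\ell_n\asymp H_n\asymp(M+1)^{-n}$.

*Proof.* Dividing the equations (3.3) gives

$$
\frac{1-2^{n+1}\ell}{\sinh\ell}=\frac{1-2^{n+1}M(B-H)}{M(\sinh B-\sinh H)}.
$$

The left side decreases from $+\infty$ to $0$ on $(0,2^{-n-1}]$. The right side is non-negative and increases to $+\infty$ on $[0,B)$. Hence $\ell$ decreases continuously from $\ell_n>B$ to $0$, which defines $H_n$.

Integrating (3.1) from an end of an arc, we find

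$$
u(c_j)=q(\cosh\ell-1)-M(\cosh B-\cosh H)=q\sinh\ell\,\Big(\tanh\frac\ell2-\tanh\frac{B+H}2\Big).
$$

Thus $H\le H_n$, and $u(c_j)=0$ exactly when $H=H_n$.

There are no other zeros in the arc. On $B\le|x-c_j|<\ell$ we have $u=q(\cosh(\ell-|x-c_j|)-1)>0$. On the hole, $u$ is symmetric and strictly convex. At a zero in the interior of the occupied set we would have $u''=q-M<0$, contradicting $u\ge0$. When $H=H_n$, the interval $[H,B]$ is centred in $(0,\ell)$. This proves the first two assertions.

For the third, take $H=0$ in (3.3) to get

$$
0\le2^{-n-1}(1-q_n)=MB_n-q_n\ell_n\le q_n(\sinh\ell_n-\ell_n)\le\ell_n^3 .
$$

Since $2^{n+1}\ell_n\le1$, this gives $q_n=1+O(4^{-n})$ and $\ell_n/B_n=M+O(4^{-n})$. As $B_n=B_{n+1}+\ell_{n+1}$, we obtain

$$
B_n/B_{n+1}=M+1+O(4^{-n}).
$$

The errors are summable, and $H_n=\ell_{n+1}-B_{n+1}$. The claim follows. ∎

For $M=2$, the ratios tend to those of the middle-thirds Cantor set.

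### 3.3 Proofs

We begin with three lemmas on best response steps, in arbitrary dimension.

**Lemma 3.6.** There is a unique equilibrium $m^*\in\mathscr P$, and it belongs to $\mathscr P_\infty$. For $\mu\in\mathscr P_\infty$ and $0\le s\le\mathsf d(\mu,m^*)$, there is exactly one step of size $s$ from $\mu$. It is the unique minimiser of $\mathcal E$ on $\{m\in\mathscr P_\infty:\mathsf d(m,\mu)\le s\}$.

*Proof.* Let $s\ge0$, put $\bar\theta=(\int f-1)/\int P$, and take

$$
N>\|\mu\|_\infty+\|f\|_\infty+\|P\|_\infty|\bar\theta|.
$$

Minimise $\mathcal E$ over the probability densities with $m\le N$ and $\mathsf d(m,\mu)\le s$. This set is convex and weakly compact in $L^2$. A minimiser $m$ maximises $m'\mapsto\int\theta[m]\,dm'$ over it.

Integrating (1.2) gives $b\ge\bar\theta$. If $m=N$ a.e. near a maximum point of $\theta$, then $\Delta\theta>0$ near that point, which is impossible. Hence $\operatorname{ess\,sup}_{\{m<N\}}\theta=b$.

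Small transfers of mass from $\{m>\mu\}$ to $\{m<N\}$ are admissible, so $\theta=b$ a.e. on $\{m>\mu\}$. Small transfers from $\{m>0\}$ to $\{m<\mu\}$ are also admissible, so $\theta\le a$ a.e. on $\{m<\mu\}$. Thus $m$ is a step. If $\mathsf d(m,\mu)<s$, all small transfers from $\{m>0\}$ to $\{m<N\}$ are admissible, and $a=b$. Taking $s=2$ produces a bounded equilibrium.

For any two equilibria, (1.4) gives

$$
\int|\nabla z|^2+Pz^2=\int z\,d(m-m')\le0,
$$

so they coincide. Consequently, when $s\le\mathsf d(\mu,m^*)$, the step constructed above has size exactly $s$.

Conversely, let $m$ be any step of size $s$, let $m'\in\mathscr P_\infty$, and set $c=(a+b)/2$. Then, almost everywhere,

$$
(\theta-c)(m'-m)\le\tfrac{b-a}2\big(|m'-\mu|-|m-\mu|\big).
$$

On $\{\theta\ge a\}$ this is the subgradient inequality for the absolute value. On $\{\theta<a\}$ it follows from $m=0$ and $m'\ge0$. If $\mathsf d(m',\mu)\le s$, integration yields $\int\theta\,(m'-m)\le0$. Therefore

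$$
\mathcal E(m')-\mathcal E(m)=-\int\theta\,(m'-m)+\frac12\int|\nabla z|^2+Pz^2>0
$$

unless $m'=m$. ∎

**Lemma 3.7.** Let $m'$ be a step from $m$, and put $C_f=1+\|f\|_{L^1}$. Then $b'\le b$, $a'\ge a$, and

$$
b'-b\le\theta'-\theta\le a'-a, \tag{3.4}
$$

$$
\mathsf d(m,m')\,R(m')\le C_f\,\big(R(m)-R(m')\big). \tag{3.5}
$$

If $m$ is itself a step from $\mu$, then $m'$ is a step from $\mu$, and the sizes add.

*Proof.* Assume $m'\ne m$. By (1.4), $z$ takes both signs.

On $\{z<b'-b\}$ we have $\theta'<b'$, so $m'\le m$ and $Lz\ge0$. By the maximum principle, this open set cannot contain a negative minimum of $z$. It is therefore empty.

At a.e. point where $m'<m$, we have $\theta\ge a$ and $\theta'\le a'$. Hence $Lz\le0$ on $\{z>a'-a\}$, and this set is empty as well. This proves (3.4), and with it $b'\le b$ and $a'\ge a$.

It follows that $\|z\|_\infty\le R(m)-R(m')$. Then (3.5) is a consequence of

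$$
\mathsf d(m,m')\,R(m')\le\int\theta'(m'-m)=-\int z\,(f-m')\le C_f\|z\|_\infty .
$$

On $\{\theta=b\}$, (3.4) gives $\theta'=b'$, and (1.3) gives $m'=f-b'P\ge f-bP=m$.

On $\{\theta\le a\}$, (3.4) gives $\theta'\le a'$. At points of this set where $\theta'<a'$, we have $m'=0$. Where $\theta'=a'$, (3.4) forces $\theta=a$, so $m'=f-a'P\le f-aP=m$.

If $m$ is a step from $\mu$, we conclude that $m-\mu$ and $m'-m$ have opposite signs only on a null set, and that $m'$ satisfies Definition 2.1 relative to $\mu$. ∎

The next lemma shows that a step also minimises the non-convex functional $R$, even against singular competitors.

**Lemma 3.8.** Let $m$ be the step of size $s\le\mathsf d(\mu,m^*)$ from $\mu$. If $m'\in\mathscr P$ satisfies $\mathsf d(m',\mu)\le s$ and $R(m')\le R(m)$, then $m'=m$.

*Proof.* The cases $s=0$ and $m=m^*$ are clear, so assume $s>0$ and $a<b$. Since $R(m')\le R(m)$, we can choose $\kappa\in[b'-b,\,a'-a]$. With $c=(a+b)/2$ and $t>0$, define

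$$
w_t=z-\kappa-t(\theta-c),\qquad V_t=\{w_t<0\},\qquad U_t=V_t\cap\{\theta>a\}.
$$

On $\{\theta=b\}$ we have $z\le\kappa$, so this set lies in $U_t$. Since $m\ge\mu$ on $U_t$, it follows that $(m-\mu)(U_t)=s$. On $V_t\setminus U_t$ we have $\theta'<a+\kappa\le a'$, so $m'(V_t\setminus U_t)=0$. The measure $(m'-\mu)_+$ has mass at most $s$, and therefore

$$
(m'-m)(V_t)\le-m(V_t\setminus U_t)-(\mu-m')_+(U_t).
$$

For a bounded, Lipschitz, non-increasing function $\chi$,

$$
\int\chi(w_t)\,d(\Delta w_t)=-\int\chi'(w_t)|\nabla w_t|^2\ge0 .
$$

Letting $\chi\uparrow\mathbf 1_{(-\infty,0)}$ gives

$$
0\le(m'-m)(V_t)+\int_{V_t}Pz-t\int_{V_t}\Delta\theta .
$$

As $t\downarrow0$, the indicator of $V_t$ converges pointwise to that of $V=\{z<\kappa\}\cup\{z=\kappa,\ \theta>c\}$. Combining these estimates with (1.4), we obtain

$$
m\big(V\cap\{\theta\le a\}\big)+(\mu-m')_+\big(V\cap\{\theta>a\}\big)\le\int_VPz=-\int_{\mathbb T\setminus V}Pz. \tag{3.6}
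$$

If $\kappa<0$, then $\int_VPz<0$, because $V$ contains the set $\{\theta=b\}$, which has positive measure. This contradicts (3.6).

If $\kappa>0$, then (3.6) forces $\mathbb T\setminus V$ to be null. Thus $z\le\kappa$ a.e., and hence everywhere. Both terms on the left of (3.6) vanish, so $m=0$ on $\{\theta\le a\}$ and $m'\ge\mu=m$ on $\{a<\theta<b\}$. In particular, $m'\ge m$ and $Lz\le0$ on the open set $\{\theta<b\}$.

Choose $x_0\in\operatorname{supp}m$ with $\theta(x_0)=a$. Then $x_0\in\operatorname{supp}m'$, so $z(x_0)\ge a'-a\ge\kappa$. Thus $z$ has a positive maximum at $x_0$, contrary to the strong maximum principle.

Hence $\kappa=0$. Now (3.6) gives $z=0$ a.e. on $V$ and on its complement, so $m'=m$. ∎

We turn to the highest-income flow under (H). For $m\in\mathscr P$, let $h=1$ on the plateau, and let

$$
h(x)=\frac{\cosh(x-y)}{\cosh\ell}
$$

on a valley with midpoint $y$ and half-length $\ell$. This is the capacitary potential of the plateau. It increases with the plateau, and depends continuously on it for the Hausdorff distance and the uniform norm. The distribution $Lh$ is a non-negative measure on the plateau, of mass $\int h$. This is clear for finite sets and follows in general by approximation. Define

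$$
\underline h(m)=\min_{\operatorname{supp}m}h,\qquad X(m)=\operatorname*{argmin}_{\operatorname{supp}m}h,\qquad g(m)=\frac{1-\underline h(m)}{\int h}.
$$

Note that $g(m)=0$ only at the equilibrium.

If $m_j\rightharpoonup m$, then $u_j\to u$ uniformly. The plateaux of $m_j$ eventually lie in any neighbourhood of that of $m$, so $h_j\le h+o(1)$ uniformly. Also, each point of $\operatorname{supp}m$ is a limit of points of $\operatorname{supp}m_j$. Hence $\underline h$ is weakly upper semicontinuous and $g$ is weakly lower semicontinuous.

Below, a subscript $t$ denotes evaluation at $m_t$.

**Lemma 3.9.** Assume (H), and let $(m_t)$ be a highest-income flow from $m_0\in\mathscr P_\infty$.

1. We have $m_t=m_0+\int_0^t(\alpha_\sigma-\beta_\sigma)\,d\sigma$. For a.e. $t$, the non-negative measures $\alpha_t$ and $\beta_t$ have mass $g(m_t)/4$ and are supported in $A_t$ and $X_t$, respectively. The mass relocated by time $t$ is $\frac14\int_0^tg(m_\sigma)\,d\sigma$.
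2. The plateau $A_t$ increases with $t$, and $m_t=q_t\mathbf 1_{A_t}+\nu_t$, where the density $\nu_t=m_t\mathbf 1_{\mathbb T\setminus A_t}$ is non-increasing in $t$.

*Proof.* **Step 1: one iteration.** Write $b(m)=\max_{\rho\in\mathscr P}\int\theta[m]\,d\rho$. The resulting function of $(m,\rho)$ in (2.2) is convex and weakly lower semicontinuous in $m$, and affine and continuous in $\rho$. By the minimax theorem, there is $\rho\in\mathscr P$, supported in the plateau $A^{k+1}$, such that $m^{k+1}$ minimises

$$
m\mapsto-\int\zeta\,dm+\frac2\varepsilon\mathsf d(m,m^k)^2,\qquad \zeta=G*\rho .
$$

Put $\delta_k=\mathsf d(m^{k+1},m^k)$. We use three variations.

First, moving $(m^{k+1}-m^k)_+$ does not increase the distance from $m^k$. This measure is therefore supported in $\operatorname{argmax}\zeta$. That set lies in $A^{k+1}$, because $\zeta''=\zeta>0$ elsewhere.

Second, moving a little more mass to $\operatorname{argmax}\zeta$ gives

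$$
\frac{4\delta_k}\varepsilon\ge\max\zeta-\min_{\operatorname{supp}m^{k+1}}\zeta\ge g(m^{k+1}). \tag{3.7}
$$

For the last inequality, the maximum principle gives $\zeta\le(\max\zeta)\,h^{k+1}$, and $\int\zeta=1$ then gives $\max\zeta\ge1/\int h^{k+1}$.

Third, moving back along the segment towards $m^k$ gives

$$
\frac{4\delta_k^2}\varepsilon\le\int\zeta\,d(m^{k+1}-m^k)\le b(m^k)-b(m^{k+1}). \tag{3.8}
$$

In particular, $\delta_k\le\varepsilon/4$ and $q^{k+1}\ge q^k$.

By (3.1) and the first variation, $u^{k+1}-u^k$ is strictly convex wherever it is positive. Hence $u^{k+1}\le u^k$, and all the mass added up to step $k$ is supported in $A^k$.

**Step 2: the limit.** Along a subsequence, the cumulative added and removed measures converge to $\int_0^t\alpha_\sigma\,d\sigma$ and $\int_0^t\beta_\sigma\,d\sigma$. The common mass $v(t)$ of $\alpha_t$ and $\beta_t$ is the weak-$*$ limit of $\delta_{\lfloor t/\varepsilon\rfloor}/\varepsilon$.

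The function $u_t$ is continuous and non-increasing in $t$, and $\int_0^t\alpha_\sigma\,d\sigma$ is supported in $A_t$. Thus, for $s<t$,

$$
m_t=m_s-\int_s^t\beta_\sigma\,d\sigma\quad\text{on }\mathbb T\setminus A_t. \tag{3.9}
$$

Since $\bigcap_{\sigma>t}A_\sigma=A_t$, for a.e. $t$ the measure $\alpha_t$ is supported in $A_t$ and $\beta_t$ is supported in $A_t\cup\operatorname{supp}m_t$. By (3.7), (3.8) and lower semicontinuity,

$$
v\ge\tfrac14g\ \text{ a.e.},\qquad b(m_t)-b(m_{t+\eta})\ge4\int_t^{t+\eta}v^2 .
$$

On the other hand, integrating $\theta[m_t]-\theta[m_{t+\eta}]$ against $Lh_t$ gives

$$
b(m_t)-b(m_{t+\eta})\le\frac{\int h_t\,d(m_{t+\eta}-m_t)}{\int h_t}.
$$

Divide by $\eta$ and let $\eta\downarrow0$. For a.e. $t$,

$$
4v^2\le\frac{\int(1-h_t)\,d\beta_t}{\int h_t}\le g\,v\le4v^2 .
$$

Hence $v=g/4$, and $\beta_t$ is supported in $X_t$. When $g>0$, the sets $X_t$ and $A_t$ are disjoint. The metric speed of the curve is therefore $v$.

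**Step 3: the plateau.** For $x_0\in A_t$ and small $\eta$,

$$
0\le u_t(x_0+\eta)+u_t(x_0-\eta)=\int(\eta-|x-x_0|)_+\,du_t''.
$$

By (3.1), $m_t$ has uniformly bounded upper density on $A_t$. Off $A_t$, (3.9) gives $m_t\le m_0$. So $m_t\in\mathscr P_\infty$, and $m_t=q_t$ a.e. on $A_t$. The monotonicity of $\nu_t$ follows from (3.9). ∎

We can now prove the four theorems.

*Proof of Theorem 3.1.* **Step 1: the geodesic.** Lemma 3.6 defines $\gamma$. The equilibrium is a step from every bounded density. Thus $\gamma(S)=m^*$, and Lemma 3.7 gives $\mathsf d(\gamma(s),m^*)=S-s$.

For $s\le\sigma\le S$, the step of size $\sigma-s$ from $\gamma(s)$ is a step of size $\sigma$ from $m_0$. It therefore equals $\gamma(\sigma)$. This proves the distance identity and assertion 2. Equality in the $L^1$ triangle inequality shows that $m_0,\gamma(s),\gamma(\sigma),m^*$ form a monotone sequence at a.e. point, which completes assertion 1.

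**Step 2: existence of the flow.** The densities $\gamma(s)$ are uniformly bounded, so $s\mapsto\theta[\gamma(s)]$ is continuous in the uniform norm. The measures $(\gamma(s)-m_0)_\pm$ increase with $s$ and have mass $s$. They therefore have weak derivatives $\alpha_s,\beta_s\in\mathscr P$ for a.e. $s$.

By Step 1, their increments between $s$ and $\sigma>s$ are supported, respectively, in

$$
\operatorname{argmax}\theta[\gamma(\sigma)]\qquad\text{and}\qquad\operatorname{supp}\gamma(s)\cap\{\theta[\gamma(\sigma)]\le a(\gamma(\sigma))\}.
$$

The monotone function $a\circ\gamma$ is continuous at a.e. $s$. Letting $\sigma\downarrow s$ verifies Definition 2.2.

**Step 3: uniqueness.** Along any best response flow, $\theta[m_s]$ is continuous in the uniform norm, and

$$
\mathcal E(m_\sigma)-\mathcal E(m_s)=-\frac12\int\big(\theta[m_s]+\theta[m_\sigma]\big)\,d(m_\sigma-m_s).
$$

Summing over finer and finer partitions gives

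$$
\mathcal E(m_s)=\mathcal E(m_0)-\int_0^sR(m_\sigma)\,d\sigma .
$$

For $\sigma\le\min(\bar s,S)$ we have $\mathsf d(m_\sigma,m_0)\le\sigma$, so Lemma 3.8 gives $R(m_\sigma)\ge R(\gamma(\sigma))$. Consequently $\mathcal E(m_s)\le\mathcal E(\gamma(s))$, and Lemma 3.6 gives $m_s=\gamma(s)$. Finally, $\bar s\le S$ because $R(\gamma(S))=0$. ∎

*Proof of Theorem 3.2.* **Step 1: reduction to one variable.** Suppose $m^k=\gamma(s_k)$, and consider a competitor at distance $\delta$ from it. If $\delta\le S-s_k$, Lemma 3.8 shows that it either equals $\gamma(s_k+\delta)$ or is strictly worse. If $\delta>S-s_k$, it is strictly worse than $m^*$. Thus (2.1) is equivalent to

$$
s_{k+1}\in\operatorname*{argmin}_{\sigma\in[s_k,S]}\Big\{r(\sigma)+\frac2\varepsilon(\sigma-s_k)^2\Big\}. \tag{3.10}
$$

The function $r$ is lower semicontinuous. Indeed, $\theta[\gamma(s)]$ is continuous in $s$, and each point of $\operatorname{supp}\gamma(s)$ is a limit of points in the nearby supports. So (3.10) has a solution.

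By (3.5),

$$
r(s)-r(\sigma)\ge(\sigma-s)\,r(\sigma)/C_f\qquad\text{for }s<\sigma .
$$

Since $r>0$ on $[0,S)$, it is strictly decreasing and $T$ is finite there.

Put $\delta_k=s_{k+1}-s_k$. Comparing in (3.10) with $\sigma=s_k$, and with $\sigma\downarrow s_{k+1}$, gives

$$
\delta_k\le\sqrt{\varepsilon r(0)/2},\qquad\quad \delta_k\ge\frac{\varepsilon\,r(\bar s)}{4C_f}\quad\text{whenever }s_{k+1}<\bar s<S. \tag{3.11}
$$

Hence $s_k\uparrow S$.

**Step 2: the clock.** Let $T_\varepsilon$ be the piecewise affine function with $T_\varepsilon(0)=0$ and slope $\varepsilon/\delta_k$ on $(s_k,s_{k+1})$. By (3.11), these slopes are bounded on compact subsets of $[0,S)$ as $\varepsilon\to0$.

Fix $s<S$ at which $r'(s)=-p<0$ exists, and choose $k$ with $s\in[s_k,s_{k+1})$. Test (3.10) with $\sigma=s_k+\tau\delta_k$, for fixed $\tau\in(0,2)$. Since $\delta_k\to0$, differentiability at $s$ gives

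$$
-p(\tau-1)+2(\tau^2-1)\frac{\delta_k}\varepsilon\ge o(1).
$$

Letting $\varepsilon\to0$, and then $\tau\to1$ from either side, shows that $\delta_k/\varepsilon\to p/4$. By dominated convergence, $T_\varepsilon\to T$ locally uniformly on $[0,S)$.

The function $T$ is continuous and strictly increasing, so $s_{\lfloor t/\varepsilon\rfloor}\to T^{-1}(t)$ for every $t$. These functions of $t$ are monotone and bounded by $S$, and their limit is continuous and tends to $S$. The convergence is therefore uniform.

**Step 3: the size of the steps.** Under the hypothesis of assertion 3, we have $S=1$, and $\gamma(s)$ charges $\operatorname{supp}m_0$ for every $s<1$. Letting $s\uparrow1$ and using the monotonicity of $r$, we find

$$
r\ge r_*:=b(m^*)-\max_{\operatorname{supp}m_0}\theta[m^*]>0\quad\text{on }[0,1).
$$

By (3.11), the scheme first reaches $1$ at a finite index $K$, and $K\ge2$ for small $\varepsilon$. At the previous step, the choice $s_{K-1}$ was at least as good as the choice $1$. Hence

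$$
r_*\le\frac2\varepsilon(1-s_{K-2})^2 .
$$

One of the last two steps thus has $\mathsf{TV}$ length at least $\sqrt{r_*\varepsilon/2}$. ∎

*Proof of Theorem 3.3.* We show that a location is either left untouched or emptied completely. More precisely, we claim that for every $t$ there is a set $E_t\subset\{m_0>0\}$ such that

$$
\nu_t=m_0-\int_0^t\beta_\sigma\,d\sigma=m_0\mathbf 1_{E_t}. \tag{3.12}
$$

This holds at $t=0$, because $m_0=q_0\in(0,1]$ a.e. on $A_0$ forces $A_0$ to be null.

**Step 1: closedness and a lower bound.** Suppose (3.12) holds for $t<\tau$. By $\mathsf{TV}$ continuity, $m_\tau=m_0>1$ on the decreasing limit of the sets $E_t$. This limit therefore meets $A_\tau$ in a null set. Off $A_\tau$ we have $\nu_\tau=\lim_{t\uparrow\tau}\nu_t$. So (3.12) holds at $\tau$.

Let $W(t)=\int\nu_t$, and let $\ell\le1/2$ be the largest half-length of a valley. Since $h\ge1/\cosh\ell$, we have $g\le\cosh\ell-1\le\ell^2$. By (3.2), $W\ge2q\tanh\ell\ge\ell$. As long as (3.12) holds, we thus have $W'=-g/4\ge-W^2/4$, and

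$$
W(t)\ge\frac4{4+t}. \tag{3.13}
$$

**Step 2: localisation.** Suppose (3.12) holds on $[0,\tau]$. By (3.13), we can choose $c\in(\underline h(m_\tau),1)$. The set $K=\{h_\tau\le c\}$ is a finite union of compact arcs, lying in distinct valleys.

For $\tau'>\tau$ close enough to $\tau$, we have $K\cap A_{\tau'}=\emptyset$. We also have $X_t\subset K$ for $t\in[\tau,\tau']$, because $h_t\ge h_\tau$ and $\underline h$ is upper semicontinuous.

No mass is removed outside $K$ during this time. Hence $m_t>1$ a.e. on $E_\tau\setminus K$, and $E_\tau\cap A_{\tau'}$ is null. Together with (3.9), this gives

$$
\nu_t=\nu_\tau-\int_\tau^t\beta_\sigma\,d\sigma\qquad\text{for }t\in[\tau,\tau']. \tag{3.14}
$$

**Step 3: no partial removal.** Fix a component $K_j$ of $K$. Let $J(t)$ be the valley containing it, and $y(t)$ its midpoint. By (3.2), $e^{2y}=I_+/I_-$, where

$$
I_\pm(t)=\int_{J(t)}e^{\pm x}\nu_t=\int_{J(t)}e^{\pm x}\nu_\tau-\int_\tau^t\!\!\int_{K_j}e^{\pm x}\,d\beta_\sigma\,d\sigma .
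$$

The density $\nu_\tau$ is carried by the countably many valleys of time $\tau'$. Each of them is either contained in $J(t)$ or disjoint from it. The first term on the right is therefore a convergent sum of monotone step functions of $t$, and has derivative zero a.e.

On $J(t)$, the function $h_t$ is strictly increasing in $|x-y(t)|$. This leaves two cases.

- Suppose $X_t\cap J(t)\subset\{y(t)\}$. For a.e. such $t$,
$$2y'=-\beta_t(K_j)\Big(\frac{e^{y}}{I_+}-\frac{e^{-y}}{I_-}\Big)=0 .$$
The mass removed at these times is carried by $y(\{y'=0\})$. This image is Lebesgue null, as it is for any real function of one variable.
- Otherwise, each point of $X_t\cap J(t)$ is an endpoint of an open interval on which $\nu_t$ vanishes. The density $\nu$ remains zero on that interval at later times.

Thus $\int_\tau^t\beta_\sigma\,d\sigma$ is carried by a null set together with the closures of the components of $\mathbb T\setminus\operatorname{supp}\nu_t$. By (3.14) it is absolutely continuous, so it vanishes on $\operatorname{supp}\nu_t$. Therefore $\nu_t=\nu_\tau\mathbf 1_{\operatorname{supp}\nu_t}$. This extends (3.12) to $[0,\tau']$, and Step 1 then gives it for all times.

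**Step 4: conclusion.** By (3.12) and Lemma 3.9, the mass relocated by time $t$ is $1-W(t)$. By (3.13), this is at most $t/(4+t)$, and

$$
\mathsf d(m_t,m^*)=\int_{E_t}(m_0-1)>0. \tag{3.15}
$$

The curve has finite length, so it converges in $\mathsf{TV}$. Since $\int_0^\infty g(m_t)\,dt\le4$ and $g$ is lower semicontinuous, the limit has $g=0$ and equals $m^*$. By (3.15), the sets $E_t$ decrease to a null set. Hence $W(t)\to0$, and the total relocated mass is $1$. ∎

*Proof of Theorem 3.4.* Take any highest-income flow. No symmetry of the discrete minimisers is assumed.

**Step 1: the holes grow together.** Suppose $m_\tau$ is a state of generation $n$ with hole parameter $H(\tau)<H_n$, and write $B=B_n$. For $t$ in a short interval $[\tau,\tau']$, we have $u_t>0$ on every $[c_j-B,c_j+B]$. Since each valley carries mass, there are exactly $2^n$ valleys $J_j(t)$, one around each of these arcs.

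Let $H(t)$ be the least $H\ge H(\tau)$ such that $\nu_t=M$ a.e. on all the sets $\{H\le|x-c_j|\le B\}$. We claim that $\nu_t=0$ on all the sets $\{|x-c_j|<H(t)\}$.

Fix $t_1\le\tau'$ and $H\in(H(\tau),H(t_1))$, and let $t<t_1$ be the last time with $H(t)\le H$. Immediately after $t$, mass is removed at distance at least $H$ from a centre. So there are times $\sigma\downarrow t$ and points $x_\sigma\in X_\sigma$ at such distances, and they satisfy

$$
h_t(x_\sigma)\le h_\sigma(x_\sigma)=\underline h(m_\sigma).
$$

By upper semicontinuity, a limit point $x$ satisfies $h_t(x)\le\underline h(m_t)$. Therefore

$$
\nu_t=0\quad\text{on }\{h_t<h_t(x)\}. \tag{3.16}
$$

After relabelling and reflecting, we may assume $c_1=0$ and $x\in[H,B]$. Let $y$ be the midpoint of $J_1(t)$. By (3.16), $\nu_t$ vanishes on $\{\xi:|\xi-y|<|x-y|\}$. If $y>0$, all the mass remaining in $(-H,H)$ lies to the left of $y$. Then (3.2) gives

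$$
0=\int_{J_1}\nu_t\sinh(\xi-y)\,d\xi\le M\int_{H\le|\xi|\le B}\sinh(\xi-y)\,d\xi<0,
$$

a contradiction. Thus $y\le0$. It follows that $\nu_t=0$ on $(-H,H)$, and (3.2) now gives $y=0$.

For each $j$, restrict $u_t$ and $\nu_t$ to $J_j$, translate by $-c_j$, and extend by zero to $\mathbb R$. Call the results $u^{(j)}$ and $\nu^{(j)}$. Since $\nu^{(j)}\ge\nu^{(1)}$ and $q>0$, equation (3.1) gives

$$
(u^{(j)})''\le u^{(j)}+q-\nu^{(1)},
$$

with equality on $J_1$ when $j=1$. The maximum principle yields $u^{(j)}\ge u^{(1)}$, so $J_1\subset J_j-c_j$. Consequently

$$
h_t(c_j+\xi)\le h_t(\xi)<h_t(x)\qquad\text{for }|\xi|<H .
$$

By (3.16), all the holes of half-length $H$ are empty at time $t$, and hence at time $t_1$. Letting $H\uparrow H(t_1)$ proves the claim. By (3.2), the valleys are then centred at the points $c_j$ and have equal lengths. The flow therefore stays in generation $n$ on $[\tau,\tau']$.

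**Step 2: the clock.** By Step 1, Proposition 3.5 and continuity, the flow stays in generation $n$ until $H=H_n$. During this period $W=2^{n+1}M(B_n-H)$, so

$$
2^{n+1}M\,\dot H=\frac g4,\qquad g=\frac{1-\cosh H/\cosh\ell}{1-2^{n+1}(\ell-\tanh\ell)}. \tag{3.17}
$$

The denominator is $\int h$, which lies between $1/\cosh(1/2)$ and $1$. Also $B_n\le\ell-H\le\ell+H\le2\ell_n$. Thus $g$ is a continuous function of $H$, bounded away from zero.

Separation of variables determines $H(t)$ uniquely and shows that $H_n$ is reached in finite time. Generation $n+1$ then begins. By Proposition 3.5, $g\asymp\ell^2-H^2\asymp(M+1)^{-2n}$, so generation $n$ lasts for a time

$$
\asymp2^nH_n(M+1)^{2n}\asymp\big(2(M+1)\big)^n .
$$

The generations exhaust $[0,\infty)$, which proves uniqueness.

**Step 3: rate and dimension.** Throughout generation $n$, we have $1+t\asymp(2(M+1))^n$ and $2B_{n+1}\le B_n-H\le B_n$. By (3.15),

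$$
\mathsf d(m_t,m^*)=2^{n+1}(M-1)(B_n-H)\asymp\Big(\frac2{M+1}\Big)^n .
$$

The decay exponent is therefore

$$
\frac{\log(M+1)-\log2}{\log(M+1)+\log2}=\frac{1-D}{1+D}.
$$

The closed blocks of successive generations are nested. Those of generation $n$ lie in its valleys, and these valleys lie within distance $\ell_n$ of the blocks. So the points that never join the plateau form the intersection of all the generations of blocks.

Generation $n$ has $2^n$ blocks of length $\asymp(M+1)^{-n}$, at mutual distances at least $2(\ell_n-B_n)\asymp(M+1)^{-n}$. These covers show that the dimension is at most $D$. The mass distribution principle, applied to the measure giving mass $2^{-n}$ to each block, shows that it is at least $D$. ∎

### 3.4 Remarks and extensions

1. **The maximum and the uniform norm.** Under (H), $\theta[m]>0$ for every $m$, so (2.2) is exactly the scheme of [KOR24]. In general, (3.4) shows that $b-\theta$ decreases along $\gamma$. If $\operatorname{osc}\theta[m_0]\le2b(m^*)$, it follows that $\|\theta\|_\infty=b$ along $\gamma$. Since $\|\theta\|_\infty\ge b$ for every competitor, Theorem 3.2 then holds with either convention. This condition can always be arranged by adding a multiple of $P$ to $f$, which shifts all incomes by a constant.

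2. **The eikonal rule.** Lemma 3.9 shows that the highest-income flow removes the players at which the capacitary potential of the plateau is smallest. In Theorem 3.4 all valleys have the same length, so these are the players furthest from the plateau. The cascade therefore also obeys the selection rule of the eikonal algorithm in [KOR24].

3. **The geodesic property fails for logistic harvesting.** Consider $-\theta''=\theta(K-\theta)-m\theta$ on the circle. Put $\varphi=\sin^4(\pi x)$ and, for small $\eta>0$, set
$$c=2\eta^2\!\int(\varphi')^2,\qquad\theta=ce^{\eta\varphi},\qquad\lambda=\int\theta-\frac c2\in(0,c),\qquad K=1+\lambda .$$
Then $m_0=K-\theta+\theta''/\theta$ is a positive probability density with income $\theta$, and $m^*\equiv1$ is an equilibrium with income $\lambda$. The poorest players are at $x=0$, where $m_0(0)=1+\lambda-c<1$. Best response thus starts by removing players from an underpopulated region, and cannot be a geodesic to $m^*$. Here every player earns more initially than at equilibrium, a tragedy of the commons that (1.4) excludes in the linear model.

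## 4 Conclusions and future perspectives

In the linear game with bounded data, moving the poorest players first costs no more relocation than a plan made with full knowledge of the equilibrium. Lowering the highest income as fast as possible can instead move the whole population, even from data arbitrarily close to equilibrium in total variation.

Theorems 3.3 and 3.4 concern the limit $\varepsilon\to0$ on a homogeneous circle. It remains open whether the cascade persists for fixed $\varepsilon$ or with variable coefficients, and what replaces the Cantor set in higher dimensions. For logistic harvesting, it would be useful to identify the resource distributions for which best response is still a geodesic.

## References

[AGS05] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[BCNO11] A. Briani, A. Chambolle, M. Novaga, G. Orlandi. On the gradient flow of a one-homogeneous functional. arXiv:1109.6765, 2011.

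[BLRW26] Y. Bai, M. Laurière, Z. Ren, S. Wang. Self-fictitious-play for potential monotone ergodic mean-field games. arXiv:2608.15258, 2026.

[Car13] P. Cardaliaguet. Long time average of first order mean field games and weak KAM theory. *Dyn. Games Appl.* 3:473–488, 2013.

[CH17] P. Cardaliaguet, S. Hadikhanloo. Learning in mean field games: the fictitious play. *ESAIM Control Optim. Calc. Var.* 23:569–591, 2017.

[CN24] A. Chambolle, M. Novaga. $L^1$-gradient flow of convex functionals. *SIAM J. Math. Anal.* 56:5747–5781, 2024.

[DK01] P. L. Davies, A. Kovac. Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29:1–65, 2001.

[DSB+11] J. Duan, C. Soussen, D. Brie, J. Idier, Y.-P. Wang. A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell$-1 norm penalized least-square problem. arXiv:1104.3792, 2011.

[HMC06] M. Huang, R. P. Malhamé, P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6:221–252, 2006.

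[HTTW07] T. Hastie, J. Taylor, R. Tibshirani, G. Walther. Forward stagewise regression and the monotone lasso. *Electron. J. Stat.* 1:1–29, 2007.

[KMR24] Z. Kobeissi, I. Mazari-Fouquer, D. Ruiz-Balet. Mean-field games for harvesting problems: uniqueness, long-time behaviour and weak KAM theory. arXiv:2406.06057, 2024.

[KOR24] D. Kalise, A. Oliviero, D. Ruiz-Balet. A total variation flow scheme for ergodic mean field games. arXiv:2411.07331. Numbering refers to the revised version.

[LJ15] S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *Advances in Neural Information Processing Systems* 28, 2015.

[LL07] J.-M. Lasry, P.-L. Lions. Mean field games. *Jpn. J. Math.* 2:229–260, 2007.

[LMN26] G. Lamonaca, I. Mazari, G. Nadin. Uniqueness and attractiveness of stationary solutions in a harvesting mean field game. arXiv:2610.35202, 2026.

[ST97] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
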